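# α-robust utility maximization with two intractable claims: The limits of quantile optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xu showed that α-robust utility maximization with one intractable claim is a strictly concave program in the quantile of terminal wealth. This paper determines how far that concavity extends to a fixed number $k$ of claims with values in $[-1,1]$, whose dependence on each other and on the market is unspecified. Fix a Black–Scholes market with nonzero risk premium, a weighted exponential utility and a positive endowment. If $k=1$ or $\alpha\in\{0,1\}$, the problem is concave in the quantile or in the distribution, and the optimal wealth distribution is unique. In every other case we construct claims with smooth quantile functions for which it is not unique. Moreover, the largest number of $\varepsilon$-optimal payoffs that cannot be joined through $2\varepsilon$-optimal ones, maximized over the claims, is then $\exp(\varepsilon^{-1/2+o(1)})$. For finite exponential mixtures and rational parameters, the same dichotomy governs computation. The concave cases take time polynomial in $1/\varepsilon$. The others are NP-hard, time $\exp(\varepsilon^{-1/2+o(1)})$ suffices for them, and the exponent $1/2$ is optimal under the Exponential Time Hypothesis.

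## 1 Introduction

In the expected utility model of Merton [M69], terminal wealth comes from trading alone. Many investors also hold claims whose distributions they know, but whose dependence on the market they do not. Hou and Xu [HX16] called such claims *intractable*, and Li, Xu and Zhou [LXZ23] maximized the worst-case expected utility in the presence of one of them. Chen and Xu [CX26] gave weight $1-\alpha$ to the worst case and weight $\alpha$ to the best case. Their criterion need not be concave in the payoff, but they showed that it is strictly concave in the payoff's quantile function. Their uniqueness result, optimality conditions and numerical method rest on this fact.

An investor may well hold several such claims, say an insurance liability and a non-traded option. Her criterion is then

$$
J_\alpha(X)=(1-\alpha)\inf_{Y_i\sim\vartheta_i}\mathbb E\Big[u\Big(X+\sum_{i=1}^kY_i\Big)\Big]+\alpha\sup_{Y_i\sim\vartheta_i}\mathbb E\Big[u\Big(X+\sum_{i=1}^kY_i\Big)\Big].\tag{1.1}
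$$

We ask whether some change of variables still makes the problem concave. In a Black–Scholes market, with the utilities of [CX26] and claims in $[-1,1]$, the answer depends only on $(\alpha,k)$.

| | $k=1$ or $\alpha\in\{0,1\}$ | $k\ge2$ and $0<\alpha<1$ |
|---|---|---|
| Optimal quantile (Theorem 5.1) | always unique | not unique for some claims |
| Separated $\varepsilon$-optimal quantiles, worst case over claims (Theorem 5.2) | $1$ | $\exp(\varepsilon^{-1/2+o(1)})$ |
| Dependence of running time on $\varepsilon$ (Theorem 5.3) | polynomial in $1/\varepsilon$ | $\exp(\varepsilon^{-1/2+o(1)})$ |

The first two rows need no complexity assumption. The third concerns finite exponential mixtures with rational parameters, and its lower bound assumes the Exponential Time Hypothesis (ETH). Thus the pure pessimist and the pure optimist both face concave problems, and no intermediate attitude does. In the lower bounds the market, the utility, the endowment and $\alpha$ are fixed in advance. Only the claims are constructed, and their quantile functions are uniformly Lipschitz.

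Three lines of earlier work are closest to these results.

**Dependence uncertainty.** The best case for three or more summands is tied to joint mixability [WW16]. Haus [H15] proved hardness for its version with permutations, and Altschuler and Boix-Adserà [AB21] for transport problems with a growing number of marginals. Neither effect is present here: for fixed $k$, evaluating (1.1) at a discretized payoff is a linear program of polynomial size.

**Hurwicz criteria and hidden convexity.** Goerigk, Guillaume, Kasperski and Zieliński [GGKZ23] proved NP-hardness for a Hurwicz criterion with belief functions. In their model the purely optimistic case is already hard. Gao, Li, Wang and Zhang [GLWZ26] study worst-case risk by choosing whichever of the quantile and the distribution makes the problem convex. Our two endpoints require opposite choices, and no choice works between them.

**Approximation schemes.** Chen, Tao and Verschae [CTV22] obtained the exponent $1/2$, with an ETH lower bound based on progression-free sets, for a load balancing problem. We use Behrend's construction [B46] for a similar purpose.

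The argument has three steps.

1. **Concave approximation.** Transport duality approximates the problem by a maximum of concave ones. Their number is governed by the metric entropy of concave functions [Br76].
2. **Encoding.** We encode Boolean formulas as weighted orientation problems, in the spirit of [AJMOZ11]. Beneš routing [Be65] and Behrend's construction give the vertices integer labels of nearly linear size.
3. **Construction of the claims.** The lower tails of two claims store these labels and act through the best case. The upper tail of one claim acts through the worst case and forces a binary choice for each edge. Expander codes [SS96] then provide barriers between solutions, a mechanism familiar from statistical physics [MM09].

Section 2 states the model. Section 3 treats the concave cases and the upper bounds. Section 4 constructs the claims, Section 5 proves the main theorems, and Section 6 concludes.

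**Notations and Conventions.** Quantiles are right-continuous, and $Q_X$ is the quantile of $X$. Convergence of quantiles means a.e. convergence, which is weak convergence of the laws. Integrals without limits are over $(0,1)$. To *clip* a number to an interval is to replace it by the nearest point of the interval. The letter $C$ denotes positive constants that depend only on the market, $u$, $x$, $\alpha$ and $k$. So do the constants in $O(\cdot)$, unless stated otherwise.

## 2 Problem Formulation

### 2.1 Financial Market Model

We use a Black–Scholes market with interest rate $r$, market price of risk $\theta\ne0$ and horizon $T$. Put

$$
\rho=\exp\big(-(r+\theta^2/2)T-\theta W(T)\big),\qquad \kappa(p)=Q_\rho(1-p).
$$

The function $\kappa$ is smooth, has negative derivative, and falls from $\infty$ to $0$. An $\mathcal F_T$-measurable payoff $X\ge0$ can be financed from the endowment $x>0$ exactly when $\mathbb E[\rho X]\le x$ [KS98]. We assume that the probability space carries a uniform variable independent of $\mathcal F_T$. Every coupling of a payoff with the claims can then be realized.

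### 2.2 Investment Problem

The investor maximizes (1.1) over the payoffs she can finance.

**Utility Specification.** As in [CX26], $u(y)=-\int_0^\infty e^{-\gamma y}\,dF_u(\gamma)$ for a nonzero finite measure $F_u$ with compact support in $(0,\infty)$. Hence $-u''/u'$ lies between two positive constants, and $u$ and its derivatives decay exponentially at $+\infty$. Write $I=(u')^{-1}$.

**Intractable Claim Specification.** The number $k$ is fixed. The claims $\vartheta_1,\dots,\vartheta_k$ take values in $[-1,1]$. Their quantiles are $q_1,\dots,q_k$, and $w=\sum_iq_i$.

**Computational Model.** In statements about algorithms, and only there, $F_u$ is supported on finitely many points. These points, their masses and $r,\theta,T,x,\alpha$ are fixed rational numbers. The input consists of a rational $\varepsilon>0$ and continuous piecewise linear quantiles $q_i$ with rational data.

## 3 Quantile Formulation

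### 3.1 A Static Optimization Problem

A *coupling* is a vector $(U,Y_1,\dots,Y_k)$ with $U$ uniform on $(0,1)$ and $Y_i\sim\vartheta_i$. Among sums with given marginals, the comonotonic sum is largest in convex order [DDGKV02]. Therefore $J_\alpha(X)=\mathcal J(Q_X)$, where $\mathcal J=(1-\alpha)\mathcal W+\alpha\mathcal B$ and

$$
\mathcal W(Q)=\int u(Q+w)\,dp,\qquad \mathcal B(Q)=\sup_{\text{couplings}}\mathbb E\Big[u\Big(Q(U)+\sum_iY_i\Big)\Big].\tag{3.1}
$$

By the Hardy–Littlewood inequality, the cheapest payoff with quantile $Q$ is $Q(1-F_\rho(\rho))$, and it costs $\int Q\kappa$. So the problem is

$$
\mathrm{OPT}=\sup_{Q\in\mathcal A}\mathcal J(Q),\qquad \mathcal A=\Big\{Q\ge0\text{ a quantile}:\int Q\kappa\,dp\le x\Big\}.\tag{3.2}
$$

**Lemma 3.1.** *Replacing $(Q,q_i)$ by $(\tilde Q,\tilde q_i)$ changes $\mathcal J$ by at most*
$$C\int\min\{1,|Q-\tilde Q|\}\,dp+C\sum_i\int|q_i-\tilde q_i|\,dp.$$
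*The set $\mathcal A$ is compact. Hence optimal quantiles exist, and limits of optimal quantiles along convergent claims are optimal.*

*Proof.* Write the claims in a coupling as $Y_i=q_i(U_i)$ with $U_i$ uniform, and keep $U,U_1,\dots,U_k$ fixed. The estimate follows because $u$ is bounded and Lipschitz on $[-k,\infty)$. On $\mathcal A$ we have $Q(p)\int_p^1\kappa\le x$, so Helly's theorem and Fatou's lemma give compactness. ∎

Call $Q\in\mathcal A$ *$\varepsilon$-optimal* if $\mathcal J(Q)\ge\mathrm{OPT}-\varepsilon$. Two $\varepsilon$-optimal quantiles are *separated* if no continuous path of $2\varepsilon$-optimal quantiles joins them. Let $\mathcal N_{\alpha,k}(\varepsilon)$ be the largest number of pairwise separated $\varepsilon$-optimal quantiles, over all choices of the $k$ claims.

If some continuous map from a convex set onto $\mathcal A$ makes $\mathcal J$ quasi-concave, then no two quantiles are separated. Thus $\mathcal N_{\alpha,k}$ measures a failure of concavity that no continuous reformulation can remove.

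### 3.2 Concave Cases and Upper Bounds

Quantiles can be averaged pointwise, or they can be *mixed* by averaging their distribution functions. The functional $\mathcal B$ is concave under mixing, since joint laws of the payoff and the claims can be mixed. If $Q$ has distribution function $F$, then

$$
\int Q\kappa\,dp=\int_0^\infty\Big(\int_{F(y)}^1\kappa(p)\,dp\Big)dy.
$$

As $\kappa$ is strictly decreasing, the cost is strictly convex under mixing. In particular, mixing preserves $\mathcal A$.

**Proposition 3.2.** *If $k=1$ or $\alpha\in\{0,1\}$, the optimal quantile is unique and every set $\{Q\in\mathcal A:\mathcal J(Q)\ge t\}$ is path connected.*

*Proof.* If $k=1$ or $\alpha=0$, then (3.1) and [CX26, Lemma 3.3] give

$$
\mathcal J(Q)=\int\big[(1-\alpha)u(Q(p)+w(p))+\alpha u(Q(p)+w(1-p))\big]dp,\tag{3.3}
$$

which is strictly concave in $Q$. This is the situation of [LXZ23, CX26].

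If $\alpha=1$, the superlevel sets are closed under mixing. A proper mixture of two distinct optimal quantiles would be optimal and would cost less than $x$. Adding a small constant to it would increase $\mathcal B$ strictly, a contradiction. ∎

For a bounded continuous function $f$ on $[0,\infty)$, define

$$
\mathcal W_f(Q)=\int f(Q(p))\,dp+\int\inf_{y\ge0}\big[u(y+w(p))-f(y)\big]dp,\qquad \mathcal J_f=(1-\alpha)\mathcal W_f+\alpha\mathcal B.
$$

Then $\mathcal J_f\le\mathcal J$, and $\mathcal J_f$ is concave under mixing.

**Lemma 3.3.** *For $0<\varepsilon<1/2$ there is an explicit family $\mathscr F_\varepsilon$ of at most $\exp(C\varepsilon^{-1/2}\log^2(1/\varepsilon))$ functions, each $C/\varepsilon$-Lipschitz, such that $\max_{f\in\mathscr F_\varepsilon}\mathcal J_f\ge\mathcal J-\varepsilon$ on $\mathcal A$.*

*Proof.* Let $Q$ have distribution function $F$, and put $f_Q(y)=\int_0^yu'(s+w(F(s)))\,ds$. We have $F(y)\le p$ for $y<Q(p)$ and $F(y)>p$ for $y>Q(p)$. So $u(y+w(p))-f_Q(y)$ is minimized at $y=Q(p)$, and $\mathcal W_{f_Q}(Q)=\mathcal W(Q)$. It remains to approximate $f_Q$ uniformly within $\varepsilon/2$.

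The derivative $f_Q'$ is nonincreasing and $0\le f_Q'(y)\le u'(y-k)$. Hence $f_Q$ varies by at most $\varepsilon/4$ beyond an integer $R=O(\log(1/\varepsilon))$.

Let $\delta$ be the reciprocal of an integer. Take as knots in $[0,R]$ the multiples of $\delta$. Whenever $f_Q'$ crosses a multiple of $\delta$, add the two multiples of $\delta^2$ that enclose the crossing point. This gives $O(R/\delta)$ knots. Each knot interval either has length $\delta^2$, or has length at most $\delta$ and an oscillation of $f_Q'$ at most $\delta$. Interpolate linearly, with values rounded to multiples of $\delta^2$, and continue by a constant beyond $R$. The error on $[0,R]$ is $O(\delta^2)$.

There are at most $(CR/\delta^4)^{CR/\delta}$ piecewise linear functions with such knots and values. Take $\delta^2$ to be a small multiple of $\varepsilon$. ∎

**Proposition 3.4.** *In the computational model, one can find an $\varepsilon$-optimal step quantile, and $\mathrm{OPT}$ within $\varepsilon$, in time $\exp(C\varepsilon^{-1/2}\log^2(1/\varepsilon))$ times a polynomial in the input length. If $k=1$ or $\alpha\in\{0,1\}$, time polynomial in $1/\varepsilon$ and the input length suffices.*

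*Proof.* Truncating $Q$ at a suitable $R=O(\log(1/\varepsilon))$ loses at most $\varepsilon/10$. Cut $(0,1)$ into $n$ equal bins, where $n$ is a large fixed power of $\lceil1/\varepsilon\rceil$. On each bin, replace $Q\wedge R$ and each $q_i$ by its value at the left endpoint, rounded down to a multiple of $1/n$. By monotonicity the $L^1$ error is $O(R/n)$, and $Q$ stays feasible. Let $\kappa_j$ be the mean of $\kappa$ on bin $j$.

When (3.3) holds, replace $u$ by the minimum of its tangents at the grid points. This gives a linear program in the $n$ values of $Q$.

In general, fix $f\in\mathscr F_{\varepsilon/2}$. Consider the laws of vectors $(j,y,y_1,\dots,y_k)$ such that $j$ is uniform, the $y_i$ have the discretized claim laws, $y$ lies on the grid in $[0,R]$, and $\mathbb E[\kappa_jy]\le x$. Maximizing $\mathbb E[(1-\alpha)f(y)+\alpha u(y+\sum_i y_i)]$ over these laws is a linear program of polynomial size. Every discretized $Q\in\mathcal A$, with any coupling, is feasible for it. Conversely, the law of $y$ in a feasible solution has its quantile in $\mathcal A$, by Hardy–Littlewood. Add the constant term of $\mathcal J_f$, computed on the grid, and take the best $f$. For $\alpha=1$ a single program suffices.

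To obtain rational programs, round the coefficients within $1/n$, rounding the $\kappa_j$ upward. Allow the budget $x+R/n$, and multiply the output by $x/(x+R/n)$. All discretization errors are at most $\mathrm{poly}(1/\varepsilon)/n$. ∎

## 4 Construction of the Claims

### 4.1 Orientation Problems

A *network* is a loopless multigraph without isolated vertices, with positive integer edge weights $m_e$ of total $M$, and with real *demands* $d_v\ge0$. We require $\sum_vd_v=M$ and $d_v':=\sum_{e\ni v}m_e-d_v\ge0$. Then also $\sum_vd'_v=M$.

For an orientation $\sigma$, let $\mathrm{out}_\sigma(v)$ be the total weight leaving $v$. Its *discrepancy* is

$$
\mathrm{disc}(\sigma)=\sum_v|\mathrm{out}_\sigma(v)-d_v|=2\sum_v(\mathrm{out}_\sigma(v)-d_v)^+.
$$

We call $\sigma$ *exact* if its discrepancy is zero.

A *labelling of size $N$* of a simple graph is a map $g$ from its vertices to $\{1,\dots,N\}$ with the following property. For each edge $\{v,v'\}$, no other unordered pair of vertices, equal or distinct, has label sum $g(v)+g(v')$. Without isolated vertices, such a map is injective.

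**Lemma 4.1.** *Fix integers $D$ and $s$. Take a loopless multigraph with $n$ vertices and degrees at most $D$, and replace each edge by a path of length $2s$. The resulting bipartite graph has a labelling of size $O_{D,s}(n^{1+8/s})$, computable in polynomial time.*

*Proof.* Put $b=\lceil n^{1/s}\rceil$ and $[b]=\{1,\dots,b\}$. Give the original vertices distinct *positions* in $[b]^s$.

Every permutation of $[b]^s$ is a product of $2s-1$ permutations, the $t$-th of which changes only coordinate $i(t)$, where $i$ runs through $1,2,\dots,s,\dots,2,1$ [Be65]. To see this, join the last $s-1$ coordinates of each point to those of its image. The resulting bipartite multigraph is $b$-regular, so it has a proper edge colouring with $b$ colours. Change the first coordinate of each point to its colour, route the remaining coordinates by induction, and then correct the first coordinate. Set also $i(2s)=1$.

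Split the given edges into at most $2D$ matchings and direct them arbitrarily. For each matching, extend the map from tails to heads to a permutation of $[b]^s$, and factor it as above. The $t$-th interior vertex of a path receives the position reached from the tail after $t$ factors. Its *type* records the matching, the number $t$, and coordinates $i(t)$ and $i(t+1)$ of its position. The type of an original vertex records that it is original, and its first coordinate. There are $O_{D,s}(b^2)$ types, which we number consecutively. A vertex is determined by its position $P$ and its type $\tau$.

Label each vertex by the vector $(P,|P|^2,\tau,\tau^2)$. Suppose a pair of vertices has the same vector sum as the $t$-th edge of a path. The last two entries show that the two pairs have the same types. Order them accordingly, and let $P_1,P_2$ be the positions for the edge and $P_1',P_2'$ those for the other pair.

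By the parallelogram law, $|P_1'-P_2'|=|P_1-P_2|$. These two differences agree in coordinate $i(t)$, which the types record, and $P_1-P_2$ vanishes in all other coordinates. So the differences are equal. The sums are equal too, and hence the pairs coincide.

Finally, read the vectors as integers in a mixed radix, each radix exceeding twice the largest corresponding entry. Adding two labels produces no carries, and the labels are $O_{D,s}(b^{s+8})$. ∎

**Lemma 4.2.** *Fix $D$ and $\delta>0$. Consider a CNF formula with $n$ clauses, each on at most $D$ distinct variables, in which each variable occurs between $1$ and $D$ times. In polynomial time one can construct a simple bipartite network with $M=O_{D,\delta}(n)$, a labelling of size $O_{D,\delta}(n^{1+\delta})$, and one edge per variable whose direction is read as its truth value, such that:*

*(i) every satisfying assignment is read from some exact orientation;*

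*(ii) the assignment read from any orientation $\sigma$ violates at most $\mathrm{disc}(\sigma)$ clauses.*

*Proof.* For a variable $y$ with $n_y$ occurrences, create vertices $y$ and $\bar y$ of demand $n_y$, joined by an edge of weight $n_y$. The literal to which this edge points is read as true. For a clause $Z$, create vertices $Z$ and $\bar Z$ of demands $|Z|-1$ and $|Z|$, joined by $|Z|-1$ unit edges. For each literal $l\in Z$, add unit *literal edges* $\{l,Z\}$ and $\{\bar l,\bar Z\}$. The demands sum to the total weight.

Given a satisfying assignment, direct the literal edges away from true literals and toward false ones. If $Z$ has $j\ge1$ true literals, direct exactly $j-1$ of the edges between $Z$ and $\bar Z$ out of $Z$. This orientation is exact.

Conversely, the variable edge already fills the demand of a false literal. So each literal edge leaving a false literal adds one unit of discrepancy. A violated clause $Z$ either receives such an edge, or has out-weight at least $|Z|$, which exceeds its demand. This proves (ii) for the present multigraph.

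Now apply Lemma 4.1 with $8/s\le\delta$. On the path replacing $e$, give each edge weight $m_e$ and each interior vertex demand $m_e$. Read the direction of $e$ from the first edge of its path. Exact orientations lift to exact orientations. An inconsistently directed path has discrepancy at least $m_e$ in its interior. Aligning it with its first edge removes that amount and adds at most $m_e$ at its far end. So (ii) persists. ∎

### 4.2 The Two Claims

For the rest of Section 4, let $k=2$ and $0<\alpha<1$. We are given a simple bipartite network with a labelling $g$ of size $N\ge M$, and a small rational $\omega>0$. No constant $C$ depends on these data. Put

$$
\ell=\omega^2,\qquad h=\frac{\ell}{12N},\qquad \zeta=\omega h^2.
$$

Each edge will receive an interval of ranks $p$ on which the pointwise maximizer of the Lagrangian decreases. A good quantile must be nearly constant there. The best-case term then draws the constant toward one of two levels, which correspond to the two directions of the edge.

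**Atoms.** Let $\iota(v)\in\{0,1\}$ be the side of $v$ in the bipartition. For a vertex $v$ and an edge $e=\{v,v'\}$, set

$$
a_v=4N+4g(v)+\iota(v),\qquad b_v=4N+4g(v)-\iota(v),\qquad z_e=8N+4g(v)+4g(v').
$$

The numbers $ha_v$ and $hb_v$ lie in $[\ell/4,3\ell/4]$, and the $z_e$ are distinct multiples of $4$. Write $\sigma_e=1$ if the orientation $\sigma$ directs $e$ out of side $1$, and $\sigma_e=-1$ otherwise. Then

$$
a_v+b_{v'}-z_e=\sigma_e\ \text{ if $\sigma$ directs $e$ from $v$ to $v'$};\qquad |a_v+b_{v'}-z_e|\ge3\ \text{ if }\{v,v'\}\ne e.\tag{4.1}
$$

**Market constants.** The integral $\int I(\lambda\kappa)^+\kappa\,dp$ tends to $\infty$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Fix rationals $\lambda_-<\lambda_+$ at which it is, respectively, above and below $x$. Fix a rational $p_0\in(1/2,1)$ with

$$
\lambda_+\kappa(p_0)\le u'(1),\qquad\lambda_-\kappa(1-p_0)\ge u'(-1).\tag{4.2}
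$$

For $\lambda\in[\lambda_-,\lambda_+]$, to be chosen below, define

$$
c=I(\lambda\kappa(p_0))\ge1,\qquad A(p)=I\Big(\frac{\lambda\kappa(p)-\alpha u'(c)}{1-\alpha}\Big).\tag{4.3}
$$

Then $A(p_0)=c$. On a fixed neighbourhood of $p_0$, the function $A$ is smooth in $(\lambda,p)$ and satisfies $2s_0\le A'\le C$ for a fixed rational $s_0>0$.

**Cells and ramps.** Define a continuous piecewise linear function $G$, starting from $G(p_0)=0$. Visit the edges in increasing order of $z_e$. For each edge, let $G$ rise with slope $s_0$ to $h(z_e+1)$, and then fall linearly to $h(z_e-1)$ over an interval $\mathcal C_e$ of length $\omega m_e/M$. After the last edge, let $G$ rise with slope $s_0$ until it reaches $2\ell$, at a point $p_1$.

We call $[p_0,p_1]$ the *window*, the $\mathcal C_e$ the *cells*, and the rising pieces the *ramps*. The union $\mathcal C$ of the cells has length $\omega$. The total rise is at most $2\ell+2hM\le3\ell$, so the union $\mathcal R$ of the ramps has length $O(\omega^2)$. On the cells, $|G'|\le\omega$.

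Put $w=A-c-G$ on the window and $w=w(p_1)$ on $[p_1,1)$. Then $w(p_0)=0$, $s_0\le w'\le C$ on the window, and $w(p_1)\le C\omega\le1/2$ for small $\omega$.

**The laws.** Let $\nu_{\mathcal R}$ be the image of Lebesgue measure on $\mathcal R$ under $-G/2$. Let $\nu_+$ be the image of Lebesgue measure on $(p_0,1)$ under $w$. With $\delta_y$ the unit mass at $y$, define

$$
\begin{aligned}
\vartheta_1&\sim(1-p_1)\delta_{-\ell}+\frac\omega M\sum_vd_v\,\delta_{-ha_v}+\nu_{\mathcal R}+(2p_0-1)\delta_0+\nu_+,\\
\vartheta_2&\sim(1-p_1)\delta_{-\ell}+\frac\omega M\sum_vd'_v\,\delta_{-hb_v}+\nu_{\mathcal R}+p_0\delta_0.
\end{aligned}\tag{4.4}
$$

Both are probability laws. The sum $q_1+q_2$ lies in $[-2\ell,0]$ on $(0,1-p_0)$, vanishes on $(1-p_0,p_0)$, and equals $w$ on $(p_0,1)$. The notation $w=q_1+q_2$ is therefore consistent.

The ramps sweep out $[0,2\ell]$, so $\nu_{\mathcal R}$ has density at least $2/s_0$ on $[-\ell,0]$. Likewise $\nu_+$ dominates $1/C$ times Lebesgue measure on $[0,w(p_1)]$. Hence $q_1$ and $q_2$ are $C$-Lipschitz.

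### 4.3 A Loss Identity

Define

$$
\varphi(y)=\max_{0\le t\le2\ell}\big[u(y-t)+u'(c)t\big],\qquad
\psi(y)=\begin{cases}u'(c)y,&y\le0,\\u(y)-u(0),&y>0.\end{cases}
$$

The maximum is attained at $y-c$ clipped to $[0,2\ell]$. Thus $\varphi$ is concave and $C^1$. It equals $u$ up to $c$, and has slope $u'(c)$ on $[c,c+2\ell]$. Let $H(p)$ maximize over $y\ge0$ the strictly concave function

$$
\Gamma(y,p)=(1-\alpha)u(y+w(p))+\alpha\varphi(y)-\lambda\kappa(p)y.
$$

By (4.2), (4.3) and the first-order condition:

- for $p\le p_0$, we have $H=I(\lambda\kappa)^+\le c$, and $H=0$ on $(0,1-p_0]$;
- on the window, $H=c+G$;
- for $p\ge p_1$, we have $H\ge c+2\ell$ and $(1-\alpha)u'(H+w(p_1))+\alpha u'(H-2\ell)=\lambda\kappa$.

Outside the window $H$ is nondecreasing, with slope at least $1/C$ near $p_0$ and $p_1$.

These formulas give $|H-I(\lambda\kappa)^+|\le C\omega$ everywhere. Differentiating them in $\lambda$ gives $|\partial_\lambda H|\le C$, because $-u''/u'$ is bounded below. So $\int H\kappa$ is $C$-Lipschitz in $\lambda$, and for small $\omega$ it crosses $x$ on $[\lambda_-,\lambda_+]$. Fix a rational $\lambda$ with

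$$
\Big|\int H\kappa\,dp-x\Big|\le\omega h.\tag{4.5}
$$

Neither $H$ nor this choice depends on the demands.

For $y\ge0$, $y_1\in[-\ell,1/2]$ and $y_2\in[-\ell,0]$, define

$$
\begin{aligned}
\Delta(y,y_1,y_2)&=\varphi(y)+\psi(y_1)+\psi(y_2)-u(y+y_1+y_2),\\
L(p,y,y_1,y_2)&=\Gamma(H(p),p)-\Gamma(y,p)+\alpha\Delta(y,y_1,y_2).
\end{aligned}
$$

Put $\Lambda=\int\Gamma(H(p),p)\,dp+\alpha\mathbb E\psi(\vartheta_1)+\alpha\mathbb E\psi(\vartheta_2)+\lambda x$. For every $Q\in\mathcal A$ and every coupling, direct substitution gives

$$
(1-\alpha)\mathcal W(Q)+\alpha\mathbb E\,u(Q(U)+Y_1+Y_2)=\Lambda-\mathbb EL-\lambda\Big(x-\int Q\kappa\,dp\Big),\tag{4.6}
$$

where $L$ is evaluated at $(U,Q(U),Y_1,Y_2)$.

Write $B(z,z_0)=u(z_0)+u'(z_0)(z-z_0)-u(z)$ and $K=|u''(c)|/2$. By Taylor's theorem,

$$
B(z,z_0)=(1+O(\omega))K(z-z_0)^2\quad\text{when }z,z_0=c+O(\omega).\tag{4.7}
$$

**Lemma 4.3.** *For small $\omega$ the following hold.*

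*(i) $\Delta\ge0$, and hence $L\ge0$.*

*(ii) If $p\notin[p_0-\ell,p_1+\ell]$ and $y_1$ or $y_2$ lies in $[-3\ell/4,-\ell/4]$, then $L\ge\ell^2/C$.*

*(iii) On the window, $L\ge(1-\alpha)B(y+w(p),A(p))$. If also $y_1\le0$, then*
$$L=(1-\alpha)B(y+w(p),A(p))+\alpha B(y+y_1+y_2,c).$$

*Proof.* We prove (i) together with the following claim: $\Delta\ge\ell^2/C$ whenever $y\notin(c,c+2\ell)$ and some $y_i$ lies in $[-3\ell/4,-\ell/4]$.

First let $y_1\le0$. Put $f(t)=u(y-t)+u'(c)t$ and $t_0=-y_1-y_2$. Then $\Delta=\max_{[0,2\ell]}f-f(t_0)\ge0$. Under the hypothesis of the claim, $t_0\in[\ell/4,7\ell/4]$. If $y\le c$, then $f'(t)\le-t/C$. If $y\ge c+2\ell$, then $f'(t)\ge(2\ell-t)/C$. Integration gives the claim.

Next let $y_1>0$. If $y+y_2\ge0$, concavity gives $u(y+y_2+y_1)-u(y+y_2)\le u(y_1)-u(0)$. Hence $\Delta(y,y_1,y_2)\ge\Delta(y,0,y_2)$, and the first case applies. If $y+y_2<0$, raise $y_2$ to $0$. The argument of $u$ stays below $\ell+1/2\le3/4$, so $\partial\Delta/\partial y_2\le u'(1)-u'(3/4)<0$. Therefore $\Delta\ge\Delta(y,y_1,0)+|y_2|/C\ge|y_2|/C$. This proves (i) and the claim.

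For (ii) it remains to consider $y\in(c,c+2\ell)$. Then $|y-H(p)|\ge\ell/C$. The function $\Gamma(\cdot,p)$ is monotone between $H(p)$ and $y$, and uniformly strongly concave near $c$. So $\Gamma(H(p),p)-\Gamma(y,p)\ge\ell^2/C$.

On the window, $H+w=A$ and $\partial_y\Gamma(H(p),p)=0$. The inequality in (iii) now follows from (i) and the concavity of $\varphi$. For the identity, substitute $\varphi(H)=u(c)+u'(c)(H-c)$ and $\lambda\kappa=(1-\alpha)u'(A)+\alpha u'(c)$ into $L$. ∎

### 4.4 Near-Optimal Quantiles and Orientations

For $Q\in\mathcal A$, let $\widehat Q$ be $Q$ clipped to $[c,c+2\ell]$. On the cell $\mathcal C_e$ put

$$
\xi=(\widehat Q-c)/h-z_e,\qquad \tau=G/h-z_e.
$$

Thus $\xi$ is nondecreasing on the cell, while $\tau$ falls linearly from $1$ to $-1$. Let $\chi_e(Q)$ be the mean over $\mathcal C_e$ of $\xi/\alpha$ clipped to $[-1,1]$. Each $\chi_e$ is continuous on $\mathcal A$ and independent of the demands. Finally, set

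$$
\beta_0=\frac{1-\alpha}3+\alpha(1-\alpha),\qquad J_*=\Lambda-K\beta_0\zeta.
$$

**Proposition 4.4.** *There is an integer $C_0\ge1$, depending only on the market, $u$, $x$ and $\alpha$, such that the following hold whenever $\omega\le1/C_0$ and $N\ge\max\{M,C_0\}$.*

*(a) For every $Q\in\mathcal A$ there is an orientation $\sigma$ with*
$$
\mathrm{disc}(\sigma)+\sum_em_e(\chi_e(Q)-\sigma_e)^2\le C_0M\Big(C_0\omega+\frac{J_*-\mathcal J(Q)}\zeta\Big).
$$

*(b) Suppose the demands can be met from an orientation $\sigma$ by reversing total weight $m_0\ge0$, where edges may be split. Then some $Q_\sigma\in\mathcal A$ satisfies*
$$
\mathcal J(Q_\sigma)\ge J_*-C_0(\omega+m_0/M)\zeta,\qquad|\chi_e(Q_\sigma)-\sigma_e|\le C_0\omega\ \text{ for all }e.
$$

*Proof.* (a) Let $\xi_e$ be the value of $\xi$ at the midpoint of $\mathcal C_e$. Set $\sigma_e=1$ if $\xi_e\ge0$, and $\sigma_e=-1$ otherwise. Fix any coupling.

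*Step 1: reduction to a quadratic loss.* Call $Y_1$ *labelled* if it equals some $-ha_v$, and $Y_2$ labelled if it equals some $-hb_v$. Let $\mathcal E$ be the event that $U\in\mathcal C$ and some $Y_i$ is unlabelled. Let $\mathcal O$ be the event that $U\notin[p_0-\ell,p_1+\ell]$ and some $Y_i$ is labelled.

Each $Y_i$ is labelled with probability $\omega=\mathbb P(U\in\mathcal C)$. Hence

$$
\mathbb P(\mathcal E)\le\sum_{i=1}^2\mathbb P(U\notin\mathcal C,\ Y_i\text{ labelled})\le2\mathbb P(\mathcal O)+C\omega^2.\tag{4.8}
$$

On $\mathcal O$, Lemma 4.3(ii) gives $L\ge\ell^2/C\ge4Kh^2$, because $\ell=12Nh$ and $N\ge C_0$.

On $\{U\in\mathcal C_e\}\setminus\mathcal E$, put $S=-(Y_1+Y_2)/h-z_e$. On $\mathcal E$, let $S$ be an odd integer nearest to $\xi(U)$. By (4.1), always $S=\pm1$ or $|S|\ge3$. With $\xi$ and $\tau$ evaluated at $U$, put

$$
\Phi=(1-\alpha)(\xi-\tau)^2+\alpha(\xi-S)^2.
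$$

Both $B$-terms in Lemma 4.3(iii) are convex in $y$ and minimized in $[c,c+2\ell]$. Clipping $Q$ therefore does not increase them. By (4.7), and since $|\xi-S|\le1$ on $\mathcal E$,

$$
L\ge Kh^2\big[(1-C\omega)\Phi-\mathbf 1_{\mathcal E}\big]\quad\text{on }\{U\in\mathcal C\}.
$$

Add the contribution of $\mathcal O$, and use (4.8) and $L\ge0$. This gives

$$
\frac{\mathbb EL}{Kh^2}\ge(1-C\omega)\,\mathbb E[\Phi;U\in\mathcal C]+\mathbb P(\mathcal E)-C\omega^2.\tag{4.9}
$$

*Step 2: monotonicity forces a choice.* Expanding the squares,

$$
\Phi=(1-\alpha)\tau^2+\alpha(1-\alpha)+(\xi-\alpha S)^2+\alpha(1-\alpha)(S^2-1)-2(1-\alpha)\xi\tau.\tag{4.10}
$$

Rescale a cell to $[0,1]$, so that $\tau(t)=1-2t$. Then $\int\tau^2=1/3$, and integration by parts gives

$$
-2\int\xi\tau\,dt=2\int t(1-t)\,d\xi(t)\ge\int\min\{t,1-t\}\,d\xi(t)=\int|\xi-\xi_e|\,dt.
$$

Hence $\mathbb E[\Phi;U\in\mathcal C]\ge\beta_0\omega+\mathbb E[\Pi;U\in\mathcal C]$, where on $\{U\in\mathcal C_e\}$

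$$
\Pi=(\xi-\alpha S)^2+\alpha(1-\alpha)(S^2-1)+(1-\alpha)|\xi-\xi_e|\ge0.
$$

If $S\ne\sigma_e$, then $\Pi\ge\alpha^2(1-\alpha)/4$. This is clear when $|S|\ge3$. When $S=-\sigma_e$, we have $|\alpha S-\xi_e|\ge\alpha$, so one of $|\xi-\alpha S|$ and $|\xi-\xi_e|$ is at least $\alpha/2$.

*Step 3: decoding.* Put $\mu=\mathbb E[\Pi;U\in\mathcal C]+\mathbb P(\mathcal E)$. Call an outcome with $U\in\mathcal C_e$ *bad* if it lies in $\mathcal E$ or has $S\ne\sigma_e$. By Step 2, the bad outcomes have total probability at most $C\mu$.

For every other outcome with $U\in\mathcal C_e$, (4.1) forces $Y_1=-ha_v$, where $v$ is the tail of $e$ under $\sigma$. This value has probability $\omega d_v/M$. So $\frac\omega M(\mathrm{out}_\sigma(v)-d_v)^+$ is at most the bad probability in the cells of edges leaving $v$. Summing over $v$ gives $\mathrm{disc}(\sigma)\le CM\mu/\omega$.

On outcomes that are not bad, $(\xi/\alpha-\sigma_e)^2\le\Pi/\alpha^2$. On bad outcomes the clipped value of $\xi/\alpha$ is within $2$ of $\sigma_e$. Jensen's inequality thus gives $\sum_em_e(\chi_e(Q)-\sigma_e)^2\le CM\mu/\omega$.

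Let $J$ be the left side of (4.6). Then $\mathbb EL\le\Lambda-J$, so (4.9) and Step 2 yield

$$
\frac\mu2\le\frac\omega K\Big(\frac{J_*-J}\zeta+C\omega\Big).
$$

The orientation $\sigma$ does not depend on the coupling. Letting $J$ approach $\mathcal J(Q)$ proves (a).

(b) Let $Q=H$ outside the window and $Q=c+h(z_e+\alpha\sigma_e)$ on $\mathcal C_e$. On each ramp, clip $H$ to the interval between the values of $Q$ on the adjacent cells, using $c$ and $c+2\ell$ at the two ends of the window. Then $Q$ is a quantile and $|Q-H|\le2h$. Define

$$
(Y_1,Y_2)=\begin{cases}
(w(1-U),\,0),&U<1-p_0,\\
(0,\,0),&1-p_0<U<p_0,\\
(-G(U)/2,\,-G(U)/2),&U\in\mathcal R,\\
(-ha_v,\,-hb_{v'}),&U\in\mathcal C_e,\ e\text{ directed from }v\text{ to }v',\\
(-\ell,\,-\ell),&U>p_1.
\end{cases}
$$

On portions of the cells of total length $\omega m_0/M$, use the reversed directions prescribed in the hypothesis. The marginals are then those of (4.4).

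Outside the window, $Q=H$ and $\Delta=0$, so $L=0$. On the window, $L=O(h^2)$ by Lemma 4.3(iii). On the unreversed part of $\mathcal C_e$ we have $L=(1+O(\omega))Kh^2\Phi$, with $\xi=\alpha\sigma_e$ and $S=\sigma_e$. By (4.10), this $\Phi$ has mean $\beta_0$ over a whole cell. Hence

$$
\mathbb EL\le K\beta_0\zeta+C(\omega+m_0/M)\zeta.
$$

It remains to meet the budget. By (4.5), the factor $t=x/\int Q\kappa$ is $1+O(\omega h)$. Set $Q_\sigma=tQ$. At $y=Q(U)$, the derivative

$$
\partial_yL=\lambda\kappa(U)-(1-\alpha)u'(y+w(U))-\alpha u'(y+Y_1+Y_2)
$$

is $O(h)$ on the window. Outside the window it vanishes wherever $Q>0$. So $s\mapsto\mathbb EL(U,sQ(U),Y_1,Y_2)$ has derivative $O(\omega h)$ at $s=1$. Its second derivative is bounded for $s\in[1/2,2]$, since $u''$ decays exponentially.

Scaling by $t$ therefore changes $\mathbb EL$ by $O(\omega^2h^2)=O(\omega\zeta)$, and each $\chi_e$ by $O(\omega)$. As $Q_\sigma$ costs exactly $x$, (4.6) proves (b). ∎

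**Smoothing.** Extend each $q_i$ by constants and convolve it with a smooth probability kernel of width $\omega\zeta$. By Lemma 3.1, $\mathcal J$ changes uniformly by $O(\omega\zeta)$. So, with a larger $C_0$, Proposition 4.4 also holds for these claims. Their quantiles are $C^\infty$ and $C$-Lipschitz, so each meets the standing assumption of [CX26]. They depend continuously on the demands.

**Corollary 4.5.** *For every $\eta>0$ one can fix $\omega$ and a rational $c_\eta>0$ so that the following hold for every labelled network as above with $N\ge\max\{M,C_0\}$, where $\varepsilon_N=c_\eta N^{-2}$.*

*(i) $\mathrm{OPT}\le J_*+\varepsilon_N/2$.*

*(ii) If $\sigma$ is exact, then $\mathcal J(Q_\sigma)\ge J_*-\varepsilon_N/2$ and $\sum_e|\chi_e(Q_\sigma)-\sigma_e|\le\eta M$.*

*(iii) If $Q\in\mathcal A$ and $\mathcal J(Q)\ge J_*-9\varepsilon_N$, then some $\sigma$ has $\mathrm{disc}(\sigma)+\sum_e|\chi_e(Q)-\sigma_e|\le\eta M$.*

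*Proof.* Take $\varepsilon_N=2C_0\omega\zeta=C_0\omega^6/(72N^2)$. Part (i) holds because the left side in Proposition 4.4(a) is nonnegative. Part (ii) is (b) with $m_0=0$. In (iii), the right side in (a) is at most $19C_0^2\omega M$. Apply the Cauchy–Schwarz inequality and take $\omega$ small. ∎

## 5 Main Results

All three theorems hold in the setting of Section 2, for every choice of the market, the utility and the endowment allowed there. For the negative statements it suffices to treat $k=2$, since further claims can be set to zero.

### 5.1 Uniqueness

**Theorem 5.1 (Uniqueness).** *Problem (3.2) has a unique optimal quantile for all choices of the claims if and only if $k=1$ or $\alpha\in\{0,1\}$. In every other case there are claims with $C^\infty$ Lipschitz quantiles for which the set of optimal quantiles is disconnected.*

*Proof.* Proposition 3.2 gives the positive part. Let $0<\alpha<1$ and $m=8C_0^2$. Take the cycle $v_1v_2v_3v_4$ with labels $1,2,4,8$. Give the edge $e=v_1v_2$ weight $m+1$ and the other edges weight $m$. Put $N=M=4m+1$, and choose $\omega$ with $2C_0^2M\omega\le1$. For $t\in[0,1]$, use the demands

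$$
(m+1-t,\ m+t,\ m,\ m)
$$

and the corresponding smoothed claims.

Let $\sigma$ be the cyclic orientation that directs $e$ from $v_1$ to $v_2$. The demands are met by reversing weight $t$ on $e$ in $\sigma$, or weight $1-t$ on $e$ in $-\sigma$. By both parts of Proposition 4.4, each optimal $Q$ has an orientation $\sigma'$ with

$$
\mathrm{disc}(\sigma')+m(\chi_e(Q)-\sigma'_e)^2\le1+C_0^2\min\{t,1-t\}\le m/4.
$$

A non-cyclic orientation has a sink, and so has discrepancy at least $m$. Therefore $\sigma'=\pm\sigma$ and $|\chi_e(Q)-\sigma_e'|\le1/2$.

Let $T_\pm$ be the set of $t$ for which some optimal $Q$ has $\pm\sigma_e\chi_e(Q)\ge1/2$. These two sets cover $[0,1]$, and they are closed by Lemma 3.1. At $t=0$ we have $\mathrm{disc}(-\sigma)=2>1$, so $0\in T_+$. Similarly $1\in T_-$. Hence some $t$ lies in both sets. For that $t$, the continuous function $\chi_e$ takes both signs on the optimal set and never vanishes there. ∎

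### 5.2 The Number of Separated Payoffs

We use the standard expander codes [SS96], given by random biregular graphs in which small sets expand by more than three quarters of the degree. There are constants $D$ and $\beta>0$ such that, for every large even $n$, some system of $n/2$ homogeneous linear equations in $n$ unknowns over $\mathbb F_2$ has the following properties:

- each equation has at most $D$ unknowns, and each unknown is in at most $D$ equations;
- each vector of Hamming weight $j\le\beta n$ violates at least $j$ equations.

**Theorem 5.2 (Extent of Non-Concavity).** *If $k=1$ or $\alpha\in\{0,1\}$, then $\mathcal N_{\alpha,k}\equiv1$. Otherwise, for every $\delta\in(0,1/2)$ and all sufficiently small $\varepsilon$,*

$$
\exp\big(\varepsilon^{-1/2+\delta}\big)\le\mathcal N_{\alpha,k}(\varepsilon)\le\exp\big(C\varepsilon^{-1/2}\log^2(1/\varepsilon)\big).
$$

*The lower bound holds with claims, depending on $\varepsilon$, whose quantiles are $C^\infty$ and have a Lipschitz constant independent of $\varepsilon$ and $\delta$.*

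*Proof.* The first assertion follows from Proposition 3.2.

By Lemma 3.3, each $\varepsilon$-optimal quantile lies in one of the sets $\{Q\in\mathcal A:\mathcal J_f(Q)\ge\mathrm{OPT}-2\varepsilon\}$ with $f\in\mathscr F_\varepsilon$. Each such set is closed under mixing and consists of $2\varepsilon$-optimal quantiles. It therefore contains no separated pair, which proves the upper bound.

For the lower bound, write each equation of the code as a bounded number of clauses and apply Lemma 4.2. We obtain a network with $M\le C_\delta n$ and a labelling of size $C_\delta n^{1+\delta}$. Fix $\eta<\beta/(4C_\delta)$, so that $\eta M<\beta n/4$, and apply Corollary 4.5 with the smoothed claims.

Given a small $\varepsilon$, let $N$ be least with $\varepsilon_N\le\varepsilon$. Then $\varepsilon\le4\varepsilon_N$. Let $n$ be the largest even integer with $C_\delta n^{1+\delta}\le N$. The code has at least $2^{n/2}$ words. Each gives an exact orientation $\sigma$, and $Q_\sigma$ is $\varepsilon$-optimal by (i) and (ii). Every $2\varepsilon$-optimal quantile has $\mathcal J\ge J_*-9\varepsilon_N$, so (iii) applies to it.

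Suppose a path of $2\varepsilon$-optimal quantiles joins $Q_\sigma$ and $Q_{\sigma'}$ for distinct codewords. Consider

$$
f(Q)=\frac12\sum_{\text{variable edges }e}|\chi_e(Q)-\sigma_e|.
$$

Distinct codewords are at distance more than $\beta n$. By (ii), $f(Q_\sigma)<\beta n/2<f(Q_{\sigma'})$, so $f(Q)=\beta n/2$ somewhere on the path.

Let $\sigma''$ be the orientation given by (iii) for this $Q$. The assignment read from $\sigma''$ is at distance between $\beta n/4$ and $3\beta n/4$ from the first codeword. By linearity it violates at least $\beta n/4$ equations, and hence at least as many clauses. But $\mathrm{disc}(\sigma'')<\beta n/4$, contradicting Lemma 4.2(ii).

Thus $\mathcal N_{\alpha,k}(\varepsilon)\ge2^{n/2}$. Since $n$ is of order $\varepsilon^{-1/(2+2\delta)}$, this exceeds $\exp(\varepsilon^{-1/2+\delta})$ for small $\varepsilon$. ∎

### 5.3 Computational Complexity

We use two known results.

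- Under ETH, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ [IPZ01].
- There are constants $D$ and $\gamma_0>0$, and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $n'\le n(\log n)^{O(1)}$ clauses in which each variable occurs at most $D$ times. Satisfiable formulas have satisfiable images. For an unsatisfiable formula, every assignment violates at least $\gamma_0n'$ clauses of the image. This is the quasi-linear PCP theorem [BS08, D07], combined with the linear-size reduction to bounded occurrences [PY91].

**Theorem 5.3 (Complexity).** *Consider the computational model of Section 2, and either the task of estimating $\mathrm{OPT}$ within $\varepsilon$ or that of finding an $\varepsilon$-optimal step quantile. Let $|\mathcal I|$ be the input length.*

*(i) If $k=1$ or $\alpha\in\{0,1\}$, time $\mathrm{poly}(|\mathcal I|,1/\varepsilon)$ suffices.*

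*(ii) In all cases, time $\exp(C\varepsilon^{-1/2}\log^2(1/\varepsilon))\,\mathrm{poly}(|\mathcal I|)$ suffices.*

*(iii) If $k\ge2$ and $0<\alpha<1$, the task is NP-hard, even when $1/\varepsilon$ is bounded by a polynomial in $|\mathcal I|$. Under ETH it cannot be done in time $\exp(\varepsilon^{-1/2+\delta})\,\mathrm{poly}(|\mathcal I|)$ for any $\delta\in(0,1/2)$.*

*Proof.* Parts (i) and (ii) are Proposition 3.4.

For (iii), apply the PCP reduction and then Lemma 4.2. This gives a network with $M\le C_\delta n'$ and a labelling of size $N=O_\delta(n'^{\,1+\delta})$, where we may assume $N\ge\max\{M,C_0\}$. Apply Corollary 4.5 to the claims (4.4), with $\eta<\gamma_0/C_\delta$. If the formula is satisfiable, then $\mathrm{OPT}\ge J_*-\varepsilon_N/2$. If it is not, every orientation has discrepancy above $\eta M$, so $\mathrm{OPT}<J_*-9\varepsilon_N$.

The construction can be carried out to any inverse polynomial accuracy in time polynomial in $N$. The function $G$ has rational data. The functions $u$ and $\kappa$ are explicit, and $I$ and $H$ are found by bisection. The integrands in (4.5) and in $\Lambda$ are bounded, and on $[t,1-t]$ their Lipschitz constants are polynomial in $1/t$, so Riemann sums suffice. A grid search finds $\lambda$, because $\int H\kappa$ is $C$-Lipschitz in $\lambda$.

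We can therefore compute $J_*$ within $\varepsilon_N$. By Lemma 3.1 we can also compute rational piecewise linear approximations of $q_1$ and $q_2$, on a uniform grid of polynomially many and at least $N$ points, that change $\mathcal J$ by at most $\varepsilon_N$. An estimate of the resulting optimal value within $\varepsilon_N$ decides satisfiability.

Since $1/\varepsilon_N=O_\delta(N^2)$, this proves NP-hardness. Moreover,

$$
\varepsilon_N^{-1/2+\delta}=O_\delta\big(n'^{\,(1+\delta)(1-2\delta)}\big)=o(n),
$$

which proves the bound under ETH.

Finally, a given step quantile can be evaluated within $\varepsilon$ in time polynomial in its length, $|\mathcal I|$ and $1/\varepsilon$. Indeed, after discretizing the claims, $\mathcal W$ is a finite sum and $\mathcal B$ is a linear program. So both lower bounds pass to the task of finding a quantile. ∎

## 6 Concluding remarks

The hidden concavity found in [CX26] survives additional claims only at $\alpha=0$ and $\alpha=1$. For every other attitude, two claims suffice to destroy uniqueness and to create $\exp(\varepsilon^{-1/2+o(1)})$ separated near-optimal payoffs. Lemma 3.3 shows that this many concave problems also suffice to approximate the original one within $\varepsilon$.

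The claims in Theorems 5.2 and 5.3 have quantiles with uniformly bounded slopes, but they have structure at scale $\sqrt\varepsilon$. The results do not say how many separated payoffs are possible under uniform bounds on higher derivatives. They also leave open the exact factor hidden in the $o(1)$.
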